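# A short feasibility proof for Funnel MPC of scalar systems with relative degree two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel MPC keeps a tracking error within prescribed bounds by means of a stage cost that is singular at these bounds. For scalar systems with relative degree two and bounded-input, bounded-state internal dynamics, Dennstädt (2022) uses compatible funnels for the error and its derivative. His main theorem asserts initial and recursive feasibility from any compact set of initial values inside the funnels, provided the prediction horizon and the input bound are large enough. We give a short, self-contained proof based on the mean value theorem and a single braking manoeuvre. The proof applies to every horizon longer than the time shift and gives an explicit input bound, which depends on their difference.

*Keywords:* model predictive control, funnel control, recursive feasibility, nonlinear systems

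## 1. Introduction

Model Predictive Control (MPC) obtains its input from a sequence of finite-horizon Optimal Control Problems (OCPs). The scheme is well defined only if the first OCP is solvable and each solution leads to another solvable OCP. These properties are called *initial* and *recursive feasibility*. The latter is commonly secured by terminal conditions, see Chen and Allgöwer (1998), or by a long horizon, see Esterhuizen et al. (2020).

Funnel MPC (FMPC), due to Berger et al. (2020), addresses output tracking within time-varying error bounds. Its stage cost is modelled on the funnel controller of Ilchmann et al. (2002). For relative degree one, Berger et al. (2022) proved feasibility without terminal or output constraints. For scalar systems with relative degree two, Dennstädt (2022) added a penalty based on the derivative funnel of Hackl et al. (2013) and stated the feasibility theorem considered here.

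His proof is a sketch. It introduces a margin along the funnel boundary, three auxiliary controls, and a case distinction over a long horizon. The main constructions are deferred to a manuscript in preparation, and we know of no complete published proof. Later results allow any relative degree and short horizons, but concern different OCPs. Berger and Dennstädt (2022) add feasibility constraints, while Berger and Dennstädt (2024) and Dennstädt (2026) build the stage cost from auxiliary error variables.

We prove the theorem for the original OCP under the original assumptions. Let $w$ be the tracking error divided by the funnel radius. Inside the funnel, $\arcsin w$ ranges over an interval of length $\pi$. Hence the unused part of every prediction contains an instant at which $\arcsin w$ moves slowly, with a bound that does not depend on the input constraint. From that instant one can brake and remain in both funnels forever. The same manoeuvre gives initial feasibility. No boundary margin or long horizon is needed.

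Several ingredients are known. Nonhoff et al. (2019) truncate the previous optimal input and append a braking input for discrete-time double integrators with constant box constraints, assuming that the horizon exceeds the worst-case braking time. Braking estimates enter funnel control in Liberzon and Trenn (2010). Holding a normalized error constant and bounding the required input on a compact set are standard in FMPC, see Berger and Dennstädt (2024, Lemmas 3.1 and 3.3). Our argument for the existence of minimizers follows Berger et al. (2022) and is given in full. What we add is the choice of the braking instant and a saturated braking law that respects both time-varying funnels.

**Notation:** $\mathbb N_0=\{0,1,\dots\}$ and $\mathbb R_{\ge0}=[0,\infty)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the essential supremum norm. The symbols $\mathcal C^k$, $L^p$ and $W^{k,\infty}$ have their usual meaning, and $L_fh=h'f$ is the Lie derivative.

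## 2. System class and control objective

The setting is that of Dennstädt (2022, Theorem 2).

### 2.1 System class

Let $f,g\in\mathcal C^2(\mathbb R^n,\mathbb R^n)$ and $h\in\mathcal C^3(\mathbb R^n,\mathbb R)$. For every locally essentially bounded scalar input $u$, the system
$$
\dot x=f(x)+g(x)u,\qquad x(t^0)=x^0,\qquad y=h(x) \tag{1}
$$
has a unique maximal Carathéodory solution, called the *response* to $u$.

We assume relative degree two: $L_gh\equiv0$, and $L_gL_fh$ has no zeros. We also assume that a diffeomorphism $\Phi:\mathbb R^n\to\mathbb R^n$ with $\Phi(x)=(y,\dot y,\eta)$ transforms (1) into the Byrnes–Isidori form
$$
\ddot y=p(y,\dot y,\eta)+\gamma(y,\dot y,\eta)\,u, \tag{2a}
$$
$$
\dot\eta=q(y,\dot y,\eta). \tag{2b}
$$
Here $p,q,\gamma$ are continuous and $\gamma$ has no zeros.

Finally, the internal dynamics are *bounded-input, bounded-state*. This means that (2b), with a locally bounded measurable function $\zeta:[t^0,\infty)\to\mathbb R^2$ in place of $(y,\dot y)$, has a unique global solution with $\eta(t^0)=\eta^0$, and that
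$$
\forall c_0>0\ \exists c_1>0\ \forall t^0,\eta^0,\zeta:\qquad
\|\eta^0\|+\|\zeta\|_\infty\le c_0\ \Longrightarrow\ \|\eta\|_\infty\le c_1. \tag{3}
$$

### 2.2 Control objective

Given $y_{\rm ref}\in W^{2,\infty}(\mathbb R_{\ge0},\mathbb R)$, the error $e=y-y_{\rm ref}$ is required to satisfy $|e|<\psi_0$ and $|\dot e|<\psi_1$. The boundaries $(\psi_0,\psi_1)$ are taken from the class $\mathcal G^1$ of pairs of functions in $W^{2,\infty}(\mathbb R_{\ge0},\mathbb R)$ with
$$
\inf\psi_0>0,\qquad \inf\psi_1>0,\qquad \psi_1\ge\varepsilon-\dot\psi_0\quad\text{for some }\varepsilon>0. \tag{4}
$$
For $\zeta=(\zeta^0,\zeta^1)\in\mathbb R^2$, put $e_i(t,\zeta)=\zeta^i-y_{\rm ref}^{(i)}(t)$. The objective then reads $\Phi(x(t))\in\mathcal D_t$ for all $t\ge t^0$, where
$$
\mathcal D_t=\{(\zeta,\eta)\in\mathbb R^2\times\mathbb R^{n-2} : |e_i(t,\zeta)|<\psi_i(t)\text{ for }i=0,1\}.
$$

## 3. Funnel MPC

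For a weight $\lambda_u\ge0$, the stage cost is
$$
\ell(t,\zeta,u)=\sum_{i=0}^1\frac1{1-e_i(t,\zeta)^2/\psi_i(t)^2}+\lambda_u u^2, \tag{5}
$$
with $\ell=\infty$ if a denominator vanishes.

**Algorithm 1 (FMPC).**
**Given:** system (1) with $\Phi(x^0)\in\mathcal D_{t^0}$, the stage cost (5), an input bound $M>0$, a time shift $\delta>0$ and a horizon $T>\delta$.
**Set** $\hat t=t^0$.
**Steps:**

(a) Measure $\hat x=x(\hat t)$.

(b) On $I=[\hat t,\hat t+T]$, find a solution $u^\star$ of the OCP
$$
\begin{aligned}
&\underset{u\in L^\infty(I,\mathbb R)}{\text{minimize}}\quad J(u)=\int_I\ell\big(t,(y(t),\dot y(t)),u(t)\big)\,dt\\
&\text{subject to the dynamics (1)},\quad x(\hat t)=\hat x,\quad |u|\le M\text{ on }I.
\end{aligned} \tag{6}
$$

(c) Apply
$$
u_{\rm FMPC}(t)=u^\star(t),\qquad t\in[\hat t,\hat t+\delta). \tag{7}
$$
Replace $\hat t$ by $\hat t+\delta$ and return to (a).

We set $J(u)=\infty$ if the response does not exist on all of $I$ or the integrand is not Lebesgue integrable. A *solution* of (6) is a minimizer with finite cost. Although $\ell$ can be negative outside the funnels, Step 2 below shows that its integral never equals $-\infty$.

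## 4. Main result

The following theorem contains Theorem 2 of Dennstädt (2022), which asserts the conclusion for *some* $T>\delta$.

**Theorem 2.** *Let the scalar system (1) have relative degree two and admit the form (2) with property (3). Let $(\psi_0,\psi_1)\in\mathcal G^1$, $y_{\rm ref}\in W^{2,\infty}(\mathbb R_{\ge0},\mathbb R)$, $t^0\ge0$ and $\delta>0$, and let $B\subset\mathcal D_{t^0}$ be compact.*

*Then for every $T>\delta$ there is $M>0$ such that the following holds for all $\lambda_u\ge0$ and all $x^0$ with $\Phi(x^0)\in B$. The OCP (6) has a solution at every $\hat t\in t^0+\delta\mathbb N_0$, whichever solutions were selected earlier. In particular, the closed loop (1), (7) has a global solution $x:[t^0,\infty)\to\mathbb R^n$. Every such solution satisfies*

*(i) $|u_{\rm FMPC}(t)|\le M$ for all $t\ge t^0$;*

*(ii) $|e(t)|<\psi_0(t)$ and $|\dot e(t)|<\psi_1(t)$ for all $t\ge t^0$.*

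**Proof.** Put $w=e/\psi_0$ and $\alpha=\dot\psi_0/\psi_0\in W^{1,\infty}$, so that
$$
\dot e=\alpha e+\psi_0\dot w. \tag{8}
$$
The values $w(t^0)\in(-1,1)$ and $\dot w(t^0)$ depend continuously on $\Phi(x^0)\in B$. By compactness, we can fix $k\ge\pi/(T-\delta)$ such that
$$
|\dot w(s)|\le k\sqrt{1-w(s)^2} \tag{9}
$$
holds at $s=t^0$ for all these initial values.

While $e$ and $\dot e$ lie in their funnels, $(y,\dot y)$ lies in a fixed bounded set. Apply (3), extending $(y,\dot y)$ by zero after time $t$. This yields a compact set $K\subset\mathbb R^n$, independent of $t$, which contains $(y,\dot y,\eta)(t)$ whenever this triple starts in $B$ and satisfies (2b) and both funnel bounds on $[t^0,t]$. Define
$$
\begin{aligned}
C&=\|\dot\psi_1\|_\infty+\|\dot\alpha\|_\infty\|\psi_0\|_\infty+\|\alpha\|_\infty\|\psi_1\|_\infty+k\|\dot\psi_0\|_\infty+k^2\|\psi_0\|_\infty,\\
M&=\max_K\frac{C+\|\ddot y_{\rm ref}\|_\infty+|p|}{|\gamma|}.
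\end{aligned} \tag{10}
$$

Fix $x^0\in\Phi^{-1}(B)$. Call an input on an interval starting at $t^0$ *admissible* if it is bounded by $M$ and its response exists and satisfies $\Phi(x(t))\in\mathcal D_t$ throughout that interval. Such a response stays in $\Phi^{-1}(K)$.

*Step 1: If an input is admissible on $[t^0,s]$, where $s\ge t^0$, and (9) holds at $s$, then it has an admissible extension to $[t^0,\infty)$.*

For $t\ge s$, define the braking profile
$$
b(t)=\operatorname{sgn}(\dot w(s))\,\max\{|\dot w(s)|-k^2(t-s),\,0\}.
$$
Then $b(s)=\dot w(s)$ and $b$ is $k^2$-Lipschitz. By (9), we have $|b|\le k$ and
$$
\int_s^\infty|b|\,dt=\frac{\dot w(s)^2}{2k^2}\le\frac{1-w(s)^2}{2}<1-|w(s)|. \tag{11}
$$
By (4), we can subtract a small positive constant from $\psi_1$ to obtain a function $\sigma$ with
$$
\max\{0,-\dot\psi_0\}\le\sigma<\psi_1,\qquad |\dot e(s)|\le\sigma(s).
$$
Continue $e$ from its value at $s$ by solving
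$$
\dot e=\max\big\{-\sigma,\ \min\{\sigma,\ \alpha e+\psi_0b\}\big\}. \tag{12}
$$
The right-hand side is continuous, and globally Lipschitz in $e$, so the solution exists on $[s,\infty)$. By (8) and the choice of $b$ and $\sigma$, its derivative at $s$ equals the given $\dot e(s)$. Moreover, $|\dot e|\le\sigma<\psi_1$ on $[s,\infty)$.

Next we check that $|e|<\psi_0$. Where $0\le w\le1$, we have $\alpha e=\dot\psi_0w\ge-\sigma$. Hence (12) gives $\dot e\le\alpha e+\psi_0|b|$, which by (8) means $\dot w\le|b|$. Symmetrically, $\dot w\ge-|b|$ where $-1\le w\le0$. Thus $\frac{d}{dt}|w|\le|b|$ almost everywhere as long as $|w|\le1$. By (11), $|w|$ never reaches $1$.

Both funnel bounds now hold, so the product rule shows that $\alpha e+\psi_0b$ is $C$-Lipschitz. So are $\pm\sigma$. Maxima and minima preserve this property, and therefore $|\ddot e|\le C$ almost everywhere on $[s,\infty)$.

Put $y=y_{\rm ref}+e$ and continue $\eta$ by (2b). Then $(y,\dot y,\eta)$ stays in $K$. On $[s,\infty)$ it solves (2) with the input
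$$
u=\frac{\ddot e+\ddot y_{\rm ref}-p(y,\dot y,\eta)}{\gamma(y,\dot y,\eta)}.
$$
By (10), $|u|\le M$ after a change on a null set. This is the required extension.

*Step 2: Let $\bar u$ be admissible on $[t^0,\infty)$, and let $\hat x$ be the value of its response at $\hat t$. Then (6) has a solution, and every solution, appended to $\bar u|_{[t^0,\hat t)}$, gives an admissible input on $[t^0,\hat t+T]$.*

Consider an input on $I$, bounded by $M$, whose response from $\hat x$ exists on $I$. The functions $\rho_i=1-(e^{(i)}/\psi_i)^2$, $i=0,1$, are Lipschitz on $I$ and positive at $\hat t$. If both stay positive, the cost is finite and positive. Otherwise, let $t_1$ be the first time at which one of them, say $\rho_i$, vanishes. With $L$ a Lipschitz constant of $\rho_i$,
$$
\ell\ge\frac1{\rho_i(t)}\ge\frac1{L(t_1-t)}\qquad\text{on }[\hat t,t_1),
$$
so the cost is infinite. Hence an input bounded by $M$ has finite cost exactly when appending it to $\bar u|_{[t^0,\hat t)}$ gives an admissible input. In particular, $0\le\inf J\le J(\bar u|_I)<\infty$.

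Take a minimizing sequence $(u_j)$ with finite costs. The responses $x_j$ stay in the compact set $\Phi^{-1}(K)$, so by (1) they have a common Lipschitz constant. By the Arzelà–Ascoli theorem and weak compactness, a subsequence satisfies $x_j\to x^\star$ uniformly and $u_j\rightharpoonup u^\star$ in $L^2(I)$. The set $\{|u|\le M\}$ is closed and convex, so it contains $u^\star$. Since $f(x_j)$ and $g(x_j)$ converge uniformly, we can pass to the limit in
$$
x_j(t)=\hat x+\int_{\hat t}^t\big(f(x_j)+g(x_j)u_j\big)\,d\tau.
$$
Thus $x^\star$ is the response to $u^\star$. The two fractions in (5) are positive along $x_j$ and converge pointwise in $(0,\infty]$ to their values along $x^\star$. Fatou's lemma and weak lower semicontinuity of the $L^2$-norm give $J(u^\star)\le\inf J$. Hence $u^\star$ solves (6).

*Step 3: At every $\hat t\in t^0+\delta\mathbb N_0$, the input applied on $[t^0,\hat t)$ has an admissible extension to $[t^0,\infty)$.*

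For $\hat t=t^0$, this is Step 1 with $s=t^0$. Suppose that it holds at $\hat t$. By Step 2, the OCP has a solution, and any solution extends the past input admissibly to $[t^0,\hat t+T]$. Along its response, $\arcsin w$ is continuously differentiable with values in $(-\pi/2,\pi/2)$. The mean value theorem provides $s\in(\hat t+\delta,\hat t+T)$ with
$$
\frac{|\dot w(s)|}{\sqrt{1-w(s)^2}}
=\frac{|\arcsin w(\hat t+T)-\arcsin w(\hat t+\delta)|}{T-\delta}
<\frac{\pi}{T-\delta}\le k.
$$
This is (9). Truncate the input at $s$ and extend it by Step 1. Since $s>\hat t+\delta$, the result agrees with $u_{\rm FMPC}$ on $[t^0,\hat t+\delta)$. This completes the induction.

By Steps 2 and 3, every OCP that the algorithm encounters is solvable, and $u_{\rm FMPC}$ is admissible on $[t^0,\infty)$ for every choice of minimizers. This gives global existence, (i) and (ii). ∎

**Remark.** The proof remains valid if $M$ or $T$ is increased. With the other data fixed and the smallest permitted $k$, formula (10) gives $M=O\big(1+(T-\delta)^{-2}\big)$. A larger input bound therefore compensates for a shorter horizon. We make no claim for $T=\delta$, or for one bound $M$ serving all $T>\delta$. The law (12) is used only in the proof and need not be computed by the controller.

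## 5. Examples

To illustrate the bound (10), take $\ddot y=u$, $y_{\rm ref}=0$ and $\psi_0=\psi_1=1$. Let $B=\{(y^0,v^0)\}$ with $y^0,v^0\in(0,1)$. The smallest permitted $k$ gives
$$
M=k^2=\max\left\{\frac{\pi^2}{(T-\delta)^2},\ \frac{(v^0)^2}{1-(y^0)^2}\right\}.
$$
With $|u|\le M$, stopping takes a distance of at least $(v^0)^2/(2M)$. Every controller that keeps $y<1$ therefore needs $M>(v^0)^2/(2(1-y^0))$. The second entry of the maximum is within a factor of two of this necessary bound.

To see why (12) is saturated, take $\psi_0(t)=2+\sin t$ and $\psi_1(t)=\frac32-\cos t$. This pair belongs to $\mathcal G^1$, but $\dot\psi_0=1>\frac12=\psi_1$ at every multiple of $2\pi$. An error that follows the boundary at constant distance, as in the sketch of Dennstädt (2022), violates the derivative bound at these times. Under (12), the error lags behind a rapidly widening boundary, while (4) allows it to keep pace with a shrinking one.

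## 6. Conclusion

For scalar systems with relative degree two, bounded-input, bounded-state internal dynamics and funnels in $\mathcal G^1$, feasibility of FMPC rests on the single inequality (9). Compactness provides it initially, the mean value theorem provides it within every prediction, and braking turns it into an admissible input for all future time. Every horizon $T>\delta$ is covered once the input bound is at least (10). Step 1 uses the order of the real line, and systems with several outputs are not treated here.
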